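# GLOBAL CONVERGENCE OF THE SAEM ALGORITHM FOR A SMALL SAMPLE MIXTURE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Celeux and Diebolt suggested that their stochastic version SAEM of the EM algorithm reaches the global maximizer of the likelihood from any initial position, even when a small sample produces many local maxima. We prove a theorem of this kind for the symmetric mixture of two Gaussian distributions with means $\pm\mu$, observed $N$ times in dimension $d=\alpha N$. For large $\alpha$ and $e^{C\sqrt\alpha}\le|\mu|^2\le\min(e^{c\alpha},\sqrt N)$, the likelihood has nearly $2^N$ local maximizers, on the exponential scale, which classify at chance level. Nevertheless, from every initial position, the stochastic algorithm finds the clusters within $N^5e^{2\alpha}$ iterations. If $|\mu|^2\ge C\log N$, it then converges to the global maximizer. When $\alpha$ is a large multiple of $\log N$, the search takes polynomial time, whereas EM started from a random partition never reclassifies a single observation.

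**Keywords:** maximum likelihood, mixture, stochastic EM, local maxima, hitting time, high dimension.

## 1. Introduction

The result of the EM algorithm of Dempster, Laird and Rubin [8] depends on where it is started. To weaken this dependence, Celeux and Diebolt [2] drew the missing data at random at each iteration, which gives the SEM algorithm. In [3] they damped the resulting noise by a cooling sequence, which gives SAEM, and proved almost sure convergence to a local maximizer. Encouraged by simulations with small samples, they also suggested that SAEM generally finds the global maximizer, from any initial position. This property is the main reason for adding noise, and it is the subject of the present paper.

The standard later theory of these algorithms is local. Nielsen [16] gives the large sample behaviour of SEM. Delyon, Lavielle and Moulines [7] prove convergence to local maximizers for a different algorithm, also called SAEM. Global convergence can be enforced by a Metropolis step, as in Gaetan and Yao [9], but without a polynomial bound on the time. A fully general bound is not to be expected, since with three components even the population likelihood has bad local maxima (Jin et al. [12]).

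For EM itself, the usual test case is the symmetric mixture of two Gaussian distributions. Global convergence was proved for an infinite sample by Xu, Hsu and Maleki [21] and by Daskalakis, Tzamos and Zampetakis [5]. Wu and Zhou [20] treated a random start when $N$ exceeds $d$ by logarithmic factors. In these regimes EM needs no help.

The situation changes when $d$ is much larger than $N$. Each observation then attracts the centre of its own cluster so strongly that almost any partition reproduces itself. This was shown for $k$-means by Slonim, Aharoni and Crammer [19] and by Silva-Sánchez and Lederman [18], and the corresponding failure of EM is studied in [10]. The remedies in [10], [19] and Ndaoud [15] modify the algorithm so as to correct for the influence of an observation on itself.

Our main result, Theorem 1, shows that the random imputation makes this correction by itself. In a range of parameters where the likelihood has exponentially many bad local maximizers, SAEM finds the global one from **every** initial position. For example, let $d=bN\log N$ with $b$ a large constant, and let $|\mu|^2=N^a$ with $0<a\le 1/2$. Then, with probability tending to one:

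- the likelihood has at least $2^{(1-o(1))N}$ local maximizers whose error rate is $1/2-o(1)$;
- EM started from a random partition keeps this partition for ever;
- SAEM started anywhere, with a suitable cooling sequence, finds the clusters within $N^{2b+5}$ iterations and converges to the global maximizer.

We know of no earlier theorem in which SEM or SAEM overcomes, in polynomial time and from every start, local maxima which defeat EM.

The proof uses three known ideas. In our model SEM is the parallel dynamics of a neural network, whose reversibility was noted by Peretto [17]. Liu et al. [13] showed that a reversible chain can detect a planted signal long before it reaches equilibrium. Their result concerns a related chain, under a bound on the noise which makes the model without signal mix rapidly. No such bound holds here. We replace it by an integration by parts of the kind used by Chatterjee [4] for concentration inequalities, in which we keep, and exploit, the term due to the signal. The aim is also close to that of Zhang, Liang and Charikar [22], whose hitting time bounds for Langevin dynamics require the empirical criterion to be uniformly close to a well-behaved one.

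Sections 2, 3 and 4 describe EM, SEM and SAEM. Theorem 1 is stated and proved in Section 5. In Section 6 we prove the negative results for EM and for fast cooling, and we show that inflating the fitted variance lowers the required separation to the optimal order.

We close this introduction with the mixture problem to be studied. The observations are

$$x_i=y_i\mu+\varepsilon_i\in\mathbf R^d,\qquad i=1,\dots,N,\tag{1.1}$$

where the labels $y_i\in\{-1,1\}$ are unknown and the $\varepsilon_i$ are independent standard Gaussian vectors. All statements hold conditionally on the labels. We put

$$\alpha=d/N,\qquad A=|\mu|^2 .$$

The fitted model is $\frac12\mathcal N(\theta,I)+\frac12\mathcal N(-\theta,I)$, with $\theta\in\mathbf R^d$. The error rate of $\theta$ is

$$\operatorname{err}(\theta)=\min_{\pm}\ N^{-1}\#\{i:\pm y_i\langle x_i,\theta\rangle\le0\}.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. In each statement, $C$ is a sufficiently large absolute constant and $N\ge C$. No attempt is made to optimize constants.

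## 2. The EM algorithm

Up to an additive constant, the log-likelihood is

$$L(\theta)=\sum_{i=1}^N\log\{2\cosh\langle x_i,\theta\rangle\}-\frac N2|\theta|^2.\tag{2.1}$$

For $s\in[-1,1]^N$ and $\theta\in\mathbf R^d$, define

$$\theta(s)=N^{-1}\sum_i s_ix_i,\qquad t_i(\theta)=\tanh\langle x_i,\theta\rangle .$$

One iteration of EM is as follows.

**E step:** Compute the conditional means $t^n=t(\theta^n)$ of the labels.

**M step:** Put $\theta^{n+1}=\theta(t^n)$.

Let $G$ be the matrix with entries $G_{ij}=\langle x_i,x_j\rangle/N$. Then $\langle x_i,\theta(s)\rangle=(Gs)_i$, so that EM iterates the map $\Psi(s)=\tanh(Gs)$, where $\tanh$ acts on each coordinate. The term $G_{ii}s_i$ of $(Gs)_i$ is about $\alpha s_i$, while the noise contributed by the other observations is typically of order $\sqrt\alpha$. This is what immobilizes EM when $\alpha$ is large.

We will use the variational form of EM (Hathaway [11]). Let $\operatorname{Ent}(r)$ be the entropy of a random sign with mean $r$. Then

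$$\log(2\cosh h)=\max_{|r|\le1}\{rh+\operatorname{Ent}(r)\},\tag{2.2}$$

with the maximum at $r=\tanh h$. Consider the function $N\langle\theta,\theta(s)\rangle-\frac N2|\theta|^2+\sum_i\operatorname{Ent}(s_i)$. Its maximum over $s$ is $L(\theta)$, and its maximum over $\theta$ is

$$F(s)=\tfrac12s^TGs+\sum_i\operatorname{Ent}(s_i).$$

Hence

$$\max L=\max F,\qquad L(\theta)\le F(t(\theta)),\qquad L(\theta(s))=F(s)\ \text{ if } s=\Psi(s).\tag{2.3}$$

A local maximizer $s$ of $F$ on $[-1,1]^N$ is an interior point, since $\operatorname{Ent}$ has infinite slope at $\pm1$. It therefore satisfies $s=\Psi(s)=t(\theta(s))$. By (2.3) and the continuity of $t$, the point $\theta(s)$ is a local maximizer of $L$. Distinct local maximizers of $F$ give distinct local maximizers of $L$.

## 3. The SEM algorithm

SEM replaces the conditional means of the labels by random labels.

**E step:** Compute $t^n=t(\theta^n)$.

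**S step:** Draw independent signs $z_i^n$ with means $t_i^n$.

**M step:** Put $\theta^{n+1}=\theta(z^n)$.

The sequence $\{z^n\}$ is a Markov chain on $\{-1,1\}^N$ whose kernel $P(\sigma,\sigma')$ is proportional, as a function of $\sigma'$, to $\exp(\sigma^TG\sigma')$. Let $\Pi$ be the probability on pairs given by

$$\Pi(\sigma,\sigma')\propto\exp(\sigma^TG\sigma'),\tag{3.1}$$

and let $\pi$ be its marginal. Then $\Pi(\sigma,\sigma')=\pi(\sigma)P(\sigma,\sigma')$. Since $\Pi$ is symmetric, the chain is reversible.

The following identity explains the difference between SEM and EM. For a pair $(\sigma,\sigma')$, put

$$\tau=\frac{\sigma+\sigma'}2,\qquad H_i=2\sum_{j\ne i}G_{ij}\tau_j.\tag{3.2}$$

Fix $i$, and fix $(\sigma_j,\sigma'_j)$ for all $j\ne i$. On the two configurations with $\sigma_i=\sigma'_i$, we have

$$\Pi(\sigma,\sigma')\propto\exp(\tau_iH_i).\tag{3.3}$$

Indeed, the term $G_{ii}\sigma_i\sigma'_i$ has the same value in both. Thus the large diagonal of $G$ slows down the changes of a label, but does not affect the relative weight of its two values.

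## 4. The SAEM algorithm

Let $\{\gamma_n\}$ be a deterministic sequence in $[0,1]$. The SAEM algorithm of [3] performs the E and S steps above, followed by

**M step:** Put

$$\theta^{n+1}=\theta(s^n),\qquad s^n=(1-\gamma_n)t^n+\gamma_nz^n.\tag{4.1}$$

It reduces to EM if $\gamma_n=0$ and to SEM if $\gamma_n=1$. We will consider cooling sequences such that

$$\gamma_n=1\ \text{ for } n\le n_0=\lceil N^5e^{2\alpha}\rceil,\qquad \gamma_n\le1/5\ \text{ for } n\ge e^N.\tag{4.2}$$

Under the hypotheses of Theorem 1, an example is $\gamma_n=\min\{1,(n_0/n)^{1/2}\}$, which has the rate of decrease used in the experiments of [3].

## 5. The global convergence of SAEM in the small sample case

We use the sample only through the following properties. They involve positive numbers $\alpha,A,\kappa$, a vector $y$ of signs and a vector $u\in\mathbf R^N$.

**(H1)** $G=N^{-1}uu^T+W$, where $W=\alpha I+J$, $\|J\|\le\kappa$ and $1\le\kappa\le4\sqrt\alpha$.

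**(H2)** $|u-\sqrt A\,y|\le2\sqrt N$ and $\max_i|u_i-\sqrt A\,y_i|\le N^{1/4}$.

**(H3)** $y_iu_i\ge\sqrt A/2$ and $|(Wy)_i|\le A/24$ for all $i$.

**PROPOSITION 1.** *Let the sample be drawn from (1.1), with $\alpha\ge C$. With probability at least $1-1/N$, (H1) and (H2) hold with $\kappa=4\sqrt\alpha$, and so does (H3) if $A\ge C\max(\alpha,\log N)$.*

*Proof of Proposition 1.* Put $u_i=\langle x_i,\mu\rangle/|\mu|$, and let $\zeta_i$ be the projection of $x_i$ on the orthogonal complement of $\mu$. Then $W_{ij}=\langle\zeta_i,\zeta_j\rangle/N$. Except with probability $2e^{-N/8}$, the singular values of an $N\times(d-1)$ standard Gaussian matrix lie within $\frac32\sqrt N$ of $\sqrt{d-1}$ (Davidson and Szarek [6], Theorem II.13). This gives $\|J\|\le3\sqrt\alpha+4\le4\sqrt\alpha$.

The vector $u-\sqrt A\,y$ is standard Gaussian. Thus (H2) fails with probability at most $e^{-N/2}+2Ne^{-\sqrt N/2}$, and the first part of (H3) fails with probability at most $Ne^{-A/8}$.

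Given $\zeta_i$, the variable $(Wy)_i-W_{ii}y_i$ is centred Gaussian with variance at most $W_{ii}$. Except with probability $2N^{-7/2}$, we therefore have $|(Wy)_i|\le W_{ii}+3(W_{ii}\log N)^{1/2}$ for all $i$. Since $W_{ii}\le2\alpha$ under (H1), the second part of (H3) follows. ∎

In the next theorem the sample is fixed, and probabilities refer to the S steps.

**THEOREM 1.** *Suppose that (H1) and (H2) hold, with*

$$\alpha\ge C,\qquad e^{C\sqrt\alpha}\le A\le N,\tag{5.1}$$

*and let $\{\gamma_n\}$ satisfy (4.2). For every initial position $\theta^0\in\mathbf R^d$, the SAEM sequence has the following properties with probability at least $1-2e^{-N}$.*

*(i) $\operatorname{err}(\theta^n)\le17/A$ for all $n>n_0$.*

*(ii) If moreover (H3) holds, $A\ge C\log N$ and $\gamma_n\to0$, then $\theta^n$ converges to a global maximizer of $L$. This maximizer is unique up to sign, and its error rate is zero.*

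**Remarks**

(i) The initial position may depend on the sample. In particular, it may be any of the bad local maximizers constructed in Section 6.

(ii) For SEM, assertion (i) holds for $n_0<n\le e^N$.

(iii) The number $n_0$ is polynomial in $N$ when $d=O(N\log N)$. This includes the regime where $\alpha$ and $A$ are fixed and $N\to\infty$. Theorem 2 shows that the coefficient 2 in $e^{2\alpha}$ cannot be lowered.

(iv) Under (H1) and (H2) alone, a separation exponential in $\kappa$ is necessary. This is Proposition A.1 in the Appendix.

*Proof of Theorem 1.* Replacing $x_i$ by $y_ix_i$ changes neither $L$ nor the law of $\{\theta^n\}$. We may thus assume that $y=\mathbf 1=(1,\dots,1)$. For $s\in[-1,1]^N$, put

$$m(s)=\langle y,s\rangle/N,\qquad M(s)=\langle u,s\rangle/N,$$

and let $U=\{i:|u_i-\sqrt A|\le\sqrt A/2\}$. By (H1) and (H2),

$$(Gs)_i=u_iM(s)+(Ws)_i,\qquad|M(s)-\sqrt A\,m(s)|\le2,\qquad\#U^c\le16N/A.\tag{5.2}$$

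The proof has three steps. In Step 1, which is the main one, we show that SEM leaves the set

$$B=\{\sigma\in\{-1,1\}^N:|m(\sigma)|\le0.9\}.$$

In Step 2 we show that SAEM then stays near the true labels. In Step 3 we identify its limit.

### Step 1

We prove the following statement, whose hypotheses follow from (5.1).

**PROPOSITION 2.** *Suppose that (H1) and (H2) hold, with $\kappa+100\le\alpha\le N$ and $e^{1000\kappa}\le A\le N$. For every initial position of SEM, the probability that $z^0,\dots,z^{n_0}$ all belong to $B$ is at most $e^{-N}$.*

The proof is divided into three points. In Point 1 we construct a function $\Xi$ on pairs of partitions, which is a sum of locally centred terms. In Point 2 we show that $\Xi$ is positive on nearby pairs in $B$. In Point 3 we deduce that the chain cannot remain in $B$.

**Point 1.** For a pair $(\sigma,\sigma')$, with $\tau$ and $H_i$ as in (3.2), define

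$$R=\{i\in U:\sigma_i=\sigma_i'\},\qquad Y=\sum_{i\in R}(\tau_i-\tanh H_i),$$

$$b_i=\cosh^{-2}H_i,\qquad\chi=\sum_{i\in R}b_i .$$

For $i\in R$, let $\partial_iY$ be half the difference between the value of $Y$ at $\sigma_i=\sigma'_i=1$ and its value at $\sigma_i=\sigma_i'=-1$, the other coordinates being fixed. Put

$$\xi_i=(\tau_i-\tanh H_i)Y-b_i\,\partial_iY\ \text{ if } i\in R,\qquad\xi_i=0\ \text{ otherwise},\qquad\Xi=\sum_i\xi_i.$$

We claim that $|\xi_i|\le6N$, that $\xi_i$ has mean zero under the two-point law (3.3), and that

$$\Xi\ge Y^2+\frac{2A_0}N\chi^2-23\kappa^2N,\qquad\text{where } A_0=e^{500\kappa}.\tag{5.3}$$

*Proof of Point 1.* The bound on $\xi_i$ follows from $|Y|\le2N$. On the two configurations in (3.3), the set $R$, the number $H_i$ and the difference $\partial_iY$ are the same, and $Y$ is a constant plus $\tau_i\partial_iY$. Since $\tau_i$ has mean $\tanh H_i$ and variance $b_i$, the mean of $\xi_i$ is zero.

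We turn to (5.3). For $i\in R$,

$$\partial_iY=1-\sum_{j\in R,\,j\ne i}\psi_{ij}(G_{ij}),\qquad\psi_{ij}(g)=\frac{\tau_i}2\{\tanh H_j-\tanh(H_j-4\tau_ig)\}.$$

The function $\psi_{ij}$ is increasing, with $\psi_{ij}(0)=0$, $\psi_{ij}'(0)=2b_j$ and $|\psi_{ij}''|\le8$. For distinct $i,j\in U$ we have $u_iu_j\ge A/4\ge A_0$, so that $G_{ij}\ge A_0/N+J_{ij}$. Consequently,

$$\psi_{ij}(G_{ij})\ge\psi_{ij}\Big(\frac{A_0}N+J_{ij}\Big)\ge2b_j\Big(\frac{A_0}N+J_{ij}\Big)-\frac{8A_0^2}{N^2}-8J_{ij}^2.$$

Multiply by $b_i$ and sum over distinct $i,j\in R$. We have $\sum_{i\in R}b_i^2\le\chi$, $\sum_jJ_{ij}^2\le\kappa^2$ and $A_0^2\le N$. Also, the matrix obtained from $J$ by deleting its diagonal has norm at most $2\kappa$. It follows that

$$-\sum_{i\in R}b_i\,\partial_iY\ge-\chi+\frac{2A_0}N(\chi^2-\chi)-4\kappa\chi-8\chi-8\kappa^2\chi\ge\frac{2A_0}N\chi^2-23\kappa^2\chi.$$

Since $\Xi=Y^2-\sum_{i\in R}b_i\partial_iY$ and $\chi\le N$, this proves (5.3).

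**Point 2.** Let $\mathcal E$ be the set of pairs $(\sigma,\sigma')\in B\times B$ which differ in at most $N/100$ coordinates. We claim that $\Xi\ge N$ on $\mathcal E$.

*Proof of Point 2.* At most $N/100$ indices satisfy $|(J\tau)_i|>10\kappa$. Let $R'$ be the set $R$ with these indices removed. Since $\#U^c\le N/100$, we have $\#R'\ge0.97N$.

Write $M=M(\tau)$. In $H_i=2\{(G\tau)_i-G_{ii}\tau_i\}$, the terms containing $\alpha$ cancel. As $u_i^2/N\le9/4$ on $U$, we obtain

$$|H_i-2u_iM|=2\,|(J\tau)_i-(J_{ii}+u_i^2/N)\tau_i|\le27\kappa\qquad\text{for } i\in R'.\tag{5.4}$$

Suppose first that $\sqrt A\,|M|\ge30\kappa$. For $i\in R'$, the number $H_i$ has the sign of $M$, and $|H_i|\ge3$. Since $\tanh3>0.99$,

$$\Big|\sum_{i\in R}\tanh H_i\Big|\ge(0.99\times0.97-0.01)N\ge0.95N.$$

On the other hand, $|\sum_{i\in R}\tau_i|\le N|m(\tau)|+\#U^c\le0.91N$. Hence $|Y|\ge0.04N$. Since $N\ge e^{1000\kappa}$, (5.3) gives $\Xi\ge N$.

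Suppose now that $\sqrt A\,|M|<30\kappa$. By (5.4), $|H_i|\le117\kappa$ on $R'$, so that $\chi\ge0.97Ne^{-234\kappa}$. Then (5.3) gives $\Xi\ge(e^{32\kappa}-23\kappa^2)N\ge N$. This proves Point 2.

**Point 3.** Let $P_B$ be the restriction of $P$ to $B\times B$. It is self-adjoint in $L^2(\pi)$ and has positive entries, so its norm is its Perron eigenvalue, which we write $1-\lambda$. We claim that

$$\lambda\ge N^{-5/2}e^{-2\alpha}.\tag{5.5}$$

*Proof of Point 3.* We may assume that $\lambda\le1/(100N)$. Let $f\ge0$ be the Perron eigenfunction, extended by zero outside $B$ and normalized in $L^2(\pi)$. With $E$ denoting expectation under $\Pi$,

$$E\{(f(\sigma)-f(\sigma'))^2\}=2\lambda.\tag{5.6}$$

We will bound $E\{f(\sigma)^2\Xi\}$ from below and from above.

From (3.1),

$$\Pi(\sigma,\sigma')^2=\Pi(\sigma,\sigma)\,\Pi(\sigma',\sigma')\exp\{-(\sigma-\sigma')^TG(\sigma-\sigma')\}.$$

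The eigenvalues of $G$ are at least $\alpha-\kappa\ge100$. If $\sigma$ and $\sigma'$ differ in more than $N/100$ coordinates, then $\Pi(\sigma,\sigma')\le e^{-2N}\{\pi(\sigma)\pi(\sigma')\}^{1/2}$. Since $f$ vanishes outside $B$, the Cauchy-Schwarz inequality gives

$$E\{f(\sigma)f(\sigma');\mathcal E^c\}\le e^{-2N}\Big(\sum_\sigma f(\sigma)\pi(\sigma)^{1/2}\Big)^2\le2^Ne^{-2N}\le e^{-N}.$$

Now $f(\sigma)^2\le(f(\sigma)-f(\sigma'))^2+2f(\sigma)f(\sigma')$. Hence $p=E\{f(\sigma)^2;\mathcal E^c\}$ satisfies $p\le2\lambda+2e^{-N}\le1/(14N)$. By Point 2 and the bound $|\Xi|\le6N^2$,

$$E\{f(\sigma)^2\Xi\}\ge N(1-p)-6N^2p\ge N/2.\tag{5.7}$$

For the upper bound, fix $i\in U$. Group the pairs $(\sigma,\sigma')$ into quadruples whose members differ only in $(\sigma_i,\sigma_i')$. Write the members of a quadruple as $(\sigma_\pm,\sigma'_\pm)$, where the subscripts give the $i$th coordinates. Put

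$$q=\min\{\Pi(\sigma_+,\sigma'_+),\Pi(\sigma_-,\sigma'_-)\}.$$

By Point 1, the product $\Pi\,\xi_i$ takes opposite values at $(\sigma_+,\sigma'_+)$ and $(\sigma_-,\sigma'_-)$, and vanishes at the other two members. The contribution of the quadruple to $E\{f(\sigma)^2\xi_i\}$ is therefore at most

$$6Nq\,|f(\sigma_+)^2-f(\sigma_-)^2|.\tag{5.8}$$

By (3.1),

$$\Pi(\sigma_+,\sigma'_-)\,\Pi(\sigma_-,\sigma'_+)=e^{-4G_{ii}}\,\Pi(\sigma_+,\sigma'_+)\,\Pi(\sigma_-,\sigma'_-).$$

One of the factors on the left is thus at least $e^{-2G_{ii}}q$. So there is $\rho\in\{\sigma'_+,\sigma'_-\}$ for which both $\Pi(\sigma_+,\rho)$ and $\Pi(\sigma_-,\rho)$ are at least $e^{-2G_{ii}}q$. It follows that

$$q\,(f(\sigma_+)-f(\sigma_-))^2\le2e^{2G_{ii}}\sum_\pm\Pi(\sigma_\pm,\rho)(f(\sigma_\pm)-f(\rho))^2.$$

By (5.6), the sum of the left-hand side over all quadruples is at most $4\lambda e^{2G_{ii}}$. The sum of $q\,(f(\sigma_+)+f(\sigma_-))^2$ is at most 2. Applying the Cauchy-Schwarz inequality to (5.8), we get

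$$E\{f(\sigma)^2\xi_i\}\le6N\sqrt{8\lambda}\,e^{G_{ii}}.$$

For $i\in U$ we have $G_{ii}\le\alpha+4\kappa$, and for $i\notin U$ we have $\xi_i=0$. Summing over $i$ and comparing with (5.7) yields

$$\lambda\ge\frac{e^{-2\alpha-8\kappa}}{1152N^2}.$$

This implies (5.5), because $\sqrt N\ge e^{500\kappa}$.

We can now complete the proof of Proposition 2. Since $\|G\|\le(\sqrt A+2)^2+\alpha+\kappa\le4N$, every $\sigma$ satisfies $\pi(\sigma)\ge2^{-N}e^{-2N\|G\|}\ge e^{-10N^2}$. Given $z^0=\sigma\in B$, the probability of staying in $B$ up to time $n_0$ is

$$(P_B^{n_0}1)(\sigma)\le\pi(\sigma)^{-1/2}(1-\lambda)^{n_0}\le\exp(5N^2-N^{5/2})\le e^{-N}.$$

This proves Proposition 2 and completes Step 1.

### Step 2

Let $\mathcal C=\{s\in[-1,1]^N:m(s)\ge1/2\}$. We claim that, if $s^n\in\mathcal C$, then:

- $\operatorname{err}(\theta^{n+1})\le17/A$;
- $s^{n+1}\in\mathcal C$ with conditional probability at least $1-e^{-2N}$;
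- $s^{n+1}\in\mathcal C$ with certainty if $\gamma_{n+1}\le1/5$.

*Proof of Step 2.* Let $s=s^n\in\mathcal C$. By (5.2), $M(s)\ge\sqrt A/3$, so that $u_iM(s)\ge A/6$ for $i\in U$. Since $\|W\|\le2\alpha$, the number of indices with $|(Ws)_i|>A/12$ is at most $576\alpha^2N/A^2$, which is at most $N/A$ by (5.1). Hence

$$(Gs)_i\ge A/12\quad\text{for all but at most }17N/A\text{ indices.}\tag{5.9}$$

This gives the bound on the error rate. It also gives $m(t^{n+1})\ge1-34/A-2e^{-A/6}\ge0.9$. If $\gamma_{n+1}\le1/5$, then $m(s^{n+1})\ge0.8\times0.9-0.2>1/2$, whatever the drawing.

An index with $(Gs)_i\ge A/12$ receives the label $-1$ with probability at most $e^{-A/6}$. The probability that $18N/A$ or more of these indices do so is at most $2^Ne^{-3N}\le e^{-2N}$. Outside this event, $m(z^{n+1})\ge1-70/A\ge0.9$, and $s^{n+1}\in\mathcal C$ by convexity. This proves the claim.

By Step 1, except with probability $e^{-N}$, there is a first $n\le n_0$ at which $s^n=z^n$ lies in $\mathcal C$ or in $-\mathcal C$. By symmetry, consider the first case. By (4.2), at most $e^N$ later iterations have $\gamma_n>1/5$. Except with a further probability $e^{-N}$, the sequence therefore stays in $\mathcal C$ for ever. This proves (i).

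### Step 3

Under the hypotheses of (ii), we claim that $\Psi$ has a unique fixed point $s^*$ in $\mathcal C$, that every SAEM sequence $\{s^n\}$ which stays in $\mathcal C$ converges to $s^*$, and that the global maximizers of $L$ are $\pm\theta(s^*)$.

*Proof of Step 3.* For $s\in\mathcal C$, (5.2) and (H3) give

$$(Gs)_i\ge A/8-|(W(s-\mathbf 1))_i|\qquad\text{for all } i.\tag{5.10}$$

Thus $(Gs)_i\ge A/12$ for all but at most $(48\alpha/A)^2|s-\mathbf 1|^2$ indices. Consequently,

$$|\Psi(s)-\mathbf 1|\le2\sqrt Ne^{-A/6}+\frac{96\alpha}A|s-\mathbf 1|\le\frac14+\frac12|s-\mathbf 1|.\tag{5.11}$$

Let $\mathcal C_0=\{s\in\mathcal C:|s-\mathbf 1|\le1\}$. By (5.11), $\Psi$ maps this convex set into itself, and all fixed points of $\Psi$ in $\mathcal C$ belong to it. On $\mathcal C_0$, (5.10) gives $(Gs)_i\ge A/12$ for every $i$. Since $\|G\|\le2A$, the Lipschitz constant of $\Psi$ on $\mathcal C_0$ is at most $8Ae^{-A/6}\le1/2$. Hence there is a unique fixed point $s^*$, and $\operatorname{err}(\theta(s^*))=0$.

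By (4.1), $|s^{n+1}-\Psi(s^n)|\le2\sqrt N\gamma_{n+1}\to0$. Together with (5.11), this gives $\limsup|s^n-\mathbf 1|\le1/2$. The sequence thus ends in $\mathcal C_0$, where the contraction makes it converge to $s^*$.

Finally, $L$ tends to $-\infty$ at infinity, so it attains its maximum. Any maximizer is $\theta(s)$ for a fixed point $s$ of $\Psi$. By (2.3) and (5.2),

$$F(s)\ge F(\mathbf 1)\ge\tfrac N2(\sqrt A-2)^2.$$

If $|m(s)|\le1/2$, we would have

$$F(s)\le\tfrac N2\{(\sqrt A/2+2)^2+2\alpha\}+N\log2,$$

which is smaller. Hence $s=\pm s^*$. This completes Step 3 and the proof of Theorem 1. ∎

## 6. Comparison of EM, SEM and SAEM

We now show that Theorem 1 applies to likelihoods with exponentially many bad local maximizers, and that a long stochastic phase is indispensable. Put $c=10^{-6}$ and $\delta=e^{-c\alpha}$.

**THEOREM 2.** *Suppose that (H1) and (H2) hold, with $C\le\alpha\le N$ and $1\le A\le\min(e^{c\alpha},\sqrt N)$.*

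*(i) The function $L$ has at least $2^{(1-\delta)N-1}$ local maximizers with error rate at least $1/2-\delta-N^{-1/2}$.*

*(ii) Suppose also that $\alpha\ge C\log N$. Let $\theta^0=\theta(\sigma)$, where $\sigma$ is uniform on $\{-1,1\}^N$, and assume that*

$$\#\{n:\gamma_n>1/(4N^2)\}\le\exp\{2\alpha-23(\alpha\log N)^{1/2}\}.\tag{6.1}$$

*With probability at least $1-3/N$, the SAEM sequence satisfies $\operatorname{sign}\langle x_i,\theta^n\rangle=\sigma_i$ for all $i$ and all $n$. In particular, this holds for EM.*

*Proof of Theorem 2.* Put $G_0=G-\alpha I$. By (H2), $|u_i|\le2N^{1/4}$ and $|u|\le3N^{3/4}$. Each row of $G_0$ therefore has norm at most $6+\kappa\le5\sqrt\alpha$. Let $\sigma$ be uniform and put $r=G_0\sigma$. Then $Er_i^2\le25\alpha$, and Hoeffding's inequality gives

$$\Pr(|r_i|>h)\le2\exp\{-h^2/(50\alpha)\}.\tag{6.2}$$

We first prove (i) by constructing a local maximizer of $F$ near most vectors $\sigma$. For $s\in[-1,1]^N$, write $s_i=\sigma_i(1-v_i)$ with $0\le v_i\le2$, and put $V=\sum_iv_i$. The function

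$$\tilde F(s)=F(s)-\frac\alpha4\,\#\{i:v_i>1\}$$

is upper semicontinuous. Let $s$ maximize it over the compact set $\{V\le N/A\}$. We have

$$\begin{aligned}0\le\tilde F(s)-\tilde F(\sigma)={}&-\sum_i\Big\{\frac\alpha2v_i(2-v_i)+\frac\alpha4\,1_{\{v_i>1\}}\Big\}+\langle r,s-\sigma\rangle\\&+\frac12(s-\sigma)^TG_0(s-\sigma)+\sum_i\operatorname{Ent}(s_i).\end{aligned}\tag{6.3}$$

We bound the four terms in turn.

- The first is at most $-\alpha V/8$.
- The second is at most $\alpha V/40+2Q$, where $Q=\sum_i|r_i|1_{\{|r_i|>\alpha/40\}}$.
- By (H1), (H2) and $|s-\sigma|^2\le2V$, the third is at most $AV^2/N+8V+\kappa V\le\alpha V/40$.
- By (2.2) with $h=\sigma_i\alpha/40$, the fourth is at most $\alpha V/40+Ne^{-\alpha/20}$.

It follows that

$$V\le\frac{40}\alpha\,(2Q+Ne^{-\alpha/20}).\tag{6.4}$$

By (6.2) and the Cauchy-Schwarz inequality, $EQ\le8N\sqrt\alpha\,e^{-\alpha/160000}$. The right-hand side of (6.4) thus has expectation at most $\delta^3N$. By the inequalities of Markov and Chebyshev, at least half of all vectors $\sigma$ satisfy both

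$$V\le\delta^2N\qquad\text{and}\qquad|\langle y,\sigma\rangle|\le2\sqrt N.\tag{6.5}$$

Fix such a $\sigma$. Since $A\le\min(1/\delta,\sqrt N)$, we have $V+1<N/A$.

No coordinate of $s$ is zero. Indeed, if $s_i=0$, replace $s_i$ by $1$ and by $-1$ in turn. Both points are admissible, and the two changes of $F$ add up to $G_{ii}-2\log2>\alpha/2$. One of the replacements would therefore increase $\tilde F$.

Hence the penalty is constant near $s$, and the constraint on $V$ is inactive. So $s$ is a local maximizer of $F$, and $\theta(s)$ is a local maximizer of $L$ by Section 2. Its classification is the vector of signs of $s$, which differs from $\sigma$ in at most $\delta^2N$ places. With (6.5), this gives the stated error rate. A given $s$ can arise from at most $(e/\delta^2)^{\delta^2N}\le2^{\delta N}$ vectors $\sigma$. This proves (i).

We turn to (ii). By (6.2), $\max_i|r_i|\le10(\alpha\log N)^{1/2}$, except with probability $2/N$. Assume this bound, and call $s$ close to $\sigma$ if $\max_i|s_i-\sigma_i|\le N^{-2}$. For such an $s$, each coordinate of $G(s-\sigma)$ is at most $(\alpha+5\sqrt{\alpha N})N^{-2}\le1$ in absolute value. Hence

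$$\sigma_i(Gs)_i\ge\alpha_-:=\alpha-11(\alpha\log N)^{1/2}\ge2\log N\qquad\text{for all } i.$$

Suppose that $\theta^n=\theta(s)$ with $s$ close to $\sigma$. Then $\max_i|t_i^n-\sigma_i|\le N^{-2}/2$, and $z^n\ne\sigma$ with probability at most $Ne^{-2\alpha_-}$. The vector $s^n$ is again close to $\sigma$ if $z^n=\sigma$, and also if $\gamma_n\le1/(4N^2)$. By (6.1), the probability that closeness is ever lost is at most $N\exp\{-(\alpha\log N)^{1/2}\}\le1/N$. This proves (ii). ∎

The example in the Introduction follows from Proposition 1 and Theorems 1 and 2. These results also determine the length of the stochastic phase. Suppose that both theorems apply and that $\alpha/\log N\to\infty$. Then a phase of $e^{(2+o(1))\alpha}$ iterations suffices from every start. For fixed $\epsilon>0$, a phase of $e^{(2-\epsilon)\alpha}$ iterations followed by EM fails from almost every partition.

The separation required in (5.1) is far above the statistical limit. The next result closes this gap, up to a constant, by fitting components of variance $\sqrt\alpha$ in place of 1. This amounts to running SEM on the points $\alpha^{-1/4}x_i$.

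**THEOREM 3.** *Let the sample be drawn from (1.1), with $C\le\alpha\le N^2$ and $C\sqrt\alpha\le A\le N\sqrt\alpha$. With probability at least $1-1/N$, it has the following property. Run SEM on the points $\alpha^{-1/4}x_i$ from any initial position. Let $\hat z$ maximize $|\theta(z^n)|$ over $n\le\lceil N^5e^{2\sqrt\alpha}\rceil$. Then, with probability at least $1-e^{-N}$, one of $\pm\hat z$ agrees with $y$ on at least 90% of the observations.*

*Proof of Theorem 3.* By Proposition 1, the rescaled sample satisfies (H1) and (H2) with parameters $\alpha'=\sqrt\alpha$, $A'=A/\sqrt\alpha$ and $\kappa'=4$. By Proposition 2, some $z^n$ in the stated range has $|m(z^n)|>0.9$, except with probability $e^{-N}$. For the rescaled sample and any vector $z$ of signs, $|\theta(z)|^2=z^TGz/N$ differs from $M(z)^2+\alpha'$ by at most 4. Using (5.2), we get

$$(\sqrt{A'}\,|m(\hat z)|+2)^2\ge(0.9\sqrt{A'}-2)^2-8.$$

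Since $A'\ge C$, this implies $|m(\hat z)|\ge0.8$. ∎

The order $\sqrt\alpha$ is optimal. When $\alpha$ is fixed, $A<\sqrt\alpha$, and the labels and the direction of $\mu$ are random, no procedure classifies asymptotically better than chance (Banks et al. [1]). The rescaling does not remove the bad local maximizers, since Theorem 2(i) still applies whenever $A'\le\min(e^{c\sqrt\alpha},\sqrt N)$.

## 7. Conclusion

For the symmetric Gaussian mixture, we have proved the behaviour anticipated in [3]. A small sample can create exponentially many local maxima and immobilize EM, while SAEM reaches the global maximizer from every initial position. The reason is identity (3.3): once the labels are drawn at random, the influence of an observation on itself only delays the algorithm.

The result has limits. It concerns two components with known weights and variance, for which SEM is exactly reversible. The constants are large, and the time is polynomial only for $d=O(N\log N)$, or $d=O(N\log^2N)$ in Theorem 3. It therefore explains a mechanism and does not compete in speed with spectral methods such as [15]. We have not decided whether the separation $e^{C\sqrt\alpha}$ in Theorem 1 is necessary for Gaussian samples.

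## APPENDIX

We show that the exponential dependence on $\kappa$ in Proposition 2 cannot be removed.

**Proposition A.1.** *Let $N$ be even, $20\le\kappa\le A\le e^\kappa$ and $\alpha\ge\kappa^2$. There are a sample satisfying (H1) and (H2), and an initial partition $z^0$, such that SEM leaves $B$ within $n$ iterations with probability at most $ne^{-N/A}$.*

*Proof of Proposition A.1.* Let $w$ be a vector of signs with zero sum, and let $e_1,\dots,e_N$ be orthonormal vectors. Take $x_i=(\sqrt A,\sqrt\kappa\,w_i,\sqrt{\alpha N}\,e_i)$. Then (H1) and (H2) hold with $y=\mathbf 1$, $u=\sqrt A\,\mathbf 1$ and $J=\kappa ww^T/N$.

Start from $z^0=w$, and let $T$ be the first time at which $z^n$ differs from $w$ in more than $N/A$ places. For $n<T$ we have $|m(z^n)|\le2/A$, so that $z^n\in B$, and

$$w_i(Gz^n)_i\ge\alpha w_iz_i^n+h,\qquad\text{where } h=\kappa-4.$$

Consider $N$ independent chains on $\{-1,1\}$, started at 1, in which the state following $a$ has mean $\tanh(\alpha a+h)$. Couple them with SEM through common uniform variables. Then $w_iz_i^n$ is at least the state of the $i$th chain for all $n\le T$.

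Each of these chains moves from $1$ to $-1$ with probability at most $e^{-2(\alpha+h)}$, and from $-1$ to $1$ with probability at least $\frac12e^{-2(\alpha-h)}$. By induction, it is at $-1$ with probability at most $p=2e^{-2h}$ at every time. By the Chernoff bound for the binomial distribution (see [14], Chapter 4), the probability that more than $N/A$ chains are at $-1$ at a given time is at most $(epA)^{N/A}\le e^{-N/A}$. A union bound over the first $n$ iterations completes the proof. ∎
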